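# Optimal Intercept Paths in Three or More Dimensions Below the 4ρ Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pursuer in $\mathbb R^n$, $n\ge3$, that moves at constant speed, is subject only to a minimum turn radius $\rho$, and must match the position and heading of a target with a known trajectory. We prove that the length of the shortest path is continuous in the end data whenever the endpoints are at least $3.79\rho$ apart. The corresponding planar theorem of Manyam, Casbeer, Von Moll and Fuchs requires a distance greater than $4\rho$. It follows that a shortest path optimally intercepts any target whose trajectory is continuous and bounded and stays at least $3.79\rho$ from the pursuer's starting point. We also find the least $\delta$ such that endpoints at least $\delta\rho$ apart, with arbitrary headings, can be joined by paths of every length above the minimum. This constant is the same for all $n\ge3$, is determined by two explicit equations, and satisfies $3.8<\delta<4$. The constant $3.79$ is not claimed to be optimal.

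## I. INTRODUCTION

An air vehicle that joins a moving target must arrive at the right place, with the right heading, at the right time. The simplest plan is to compute the shortest path to each future configuration of the target and to choose the first one for which the two travel times agree.

A bound on the turn radius can defeat this plan in two ways. The shortest length can jump as the target moves, so the travel times may never agree. A path may also be impossible to lengthen by a required amount, so a vehicle that can arrive early may be unable to arrive on time. The second difficulty matters when the arrival time is prescribed or when several vehicles must arrive together. We ask how much separation removes these difficulties for a vehicle that can turn in any direction in space.

### A. Literature

Dubins [1] classified the shortest planar paths of bounded curvature. Manyam, Casbeer, Von Moll and Fuchs [2] considered a target circle more than $4\rho$ from the pursuer. They proved that the shortest length is continuous along the circle, with proofs given for a circle of radius $\rho$, and deduced that an optimal interception path is a Dubins path. Planar interception without a distance assumption is studied in [3], [4] for a free final heading and in [5] for a prescribed one. Chen, Wang and Lu [6] determined the attainable lengths between two planar configurations. In particular, they lengthen any straight segment of length at least $4\rho$ by an arbitrary amount. Papers [2] and [6] are the closest to ours.

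In $\mathbb R^3$, Sussmann [7] showed that a shortest path is of type CSC or CCC, or is a helicoidal arc. Bae et al. [8] gave the corresponding necessary conditions for the boundary of the reachable set. Moser [9] classified the curves of fixed length in $\mathbb R^n$ that minimize the maximum curvature. These works describe the candidate curves. We know of no earlier distance threshold in space for continuity or for lengthening.

The nonplanar abnormal arcs used below belong to Sussmann's helicoidal family, and the case analysis in Lemma 1 follows the classifications in [7], [9]. Mixing two configurations in complementary subspaces is a standard device in distance geometry; see, for example, [10].

Section II formulates the problem. Section III states and proves the main theorem, Section IV applies it to interception, and Section V concludes.

## II. Problem Description

The pursuer starts at the origin. We describe a *path* by its heading, a Lipschitz map $v:[s_0,s_1]\to S^{n-1}$. Its length is $L=s_1-s_0$, and its *end data* are
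$$g=(a,b,x)=\Big(v(s_0),\ v(s_1),\ \int_{s_0}^{s_1}v\,ds\Big).$$
We call $|x|$ the *chord*. The path is *feasible* if $|v'|\le1/\rho$ almost everywhere. Let $D(g)$ be the least length of a feasible path with end data $g$. By the Arzelà–Ascoli theorem, this minimum is attained and $D$ is lower semicontinuous. We call $g$ *straight* if $x\ne0$ and $a=b=x/|x|$.

Let the pursuer have speed $V$, and let the target have continuous position $z(t)$ and heading $b(t)$ for $t\ge0$. An *interception at time $t$* is a feasible path of length $Vt$ with end data $g(t)=(a,b(t),z(t))$.

For $n\ge3$, our contributions are these:

- We prove that $D$ is continuous wherever $|x|\ge3.79\rho$.
- We find the sharp distance $\delta\rho$ from which all lengths above $D(g)$ are attainable, and show that straight end data are the worst case.
- Under these distance conditions, we characterize the earliest interception and the set of all interception times, respectively.

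### A. Solution Approach

We fix the end data and regard the least possible maximum curvature as a function of the length. A jump of $D$ gives a local minimum of this function, and a missing length gives a local maximum. At either kind of extremum we find a curve from an explicit family on which a certain quadratic form is nonnegative.

Such a curve cannot be a shortest path if its chord is at least $3.79\rho$. Moreover, the one with the largest chord has straight end data. These two facts give the two thresholds.

## III. Analysis of Dubins Paths in Space

For $0\le m\le\frac12$, put
$$\psi(s)=\sqrt{\tfrac12+m\cos2s},\qquad r=\sqrt{1-\psi^2},\qquad k=\sqrt{\tfrac14-m^2}.\tag{1}$$
For $m<\frac12$, put $\theta(s)=\int_0^s k/(\psi r^2)$. Consider the equations
$$\theta(\ell)=\pi,\qquad \int_0^\ell\psi\,ds=\frac{\psi(\ell)^2\psi'(\ell)}{r(\ell)^2},\qquad 0<m<\tfrac12,\quad \tfrac\pi2<\ell<\pi.\tag{2}$$
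Let $\delta$ be the largest value of $2\psi(\ell)\psi'(\ell)/r(\ell)^2$ over the solutions $(m,\ell)$.

**Theorem 1.** *The constant $\delta$ exists, and $3.8<\delta<4$. For every $n\ge3$:*

*(a) $D$ is continuous at every $g$ with $|x|\ge3.79\rho$.*

*(b) If $|x|\ge\delta\rho$, then every $L\ge D(g)$ is the length of a feasible path with end data $g$.*

*(c) The conclusion of (b) fails for every straight $g$ with $|x|<\delta\rho$.*

Solving (2) numerically gives $m\approx0.445$ and $\delta\approx3.87$. These two values are not used in the proof, which follows seven lemmas. For the rest of this section, $\rho=1$.

### A. Least curvature at a fixed length

For unit vectors $a,b$ and $|y|<1$, let $T(a,b,y)$ be the least Lipschitz constant of a map $v:[0,1]\to S^{n-1}$ with $v(0)=a$, $v(1)=b$ and $\int v=y$. For $L>|x|$, the least maximum curvature of a path of length $L$ with end data $g$ is
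$$K(g,L)=T(a,b,x/L)/L.$$
Thus the length $L$ is attainable exactly when $K(g,L)\le1$.

**Lemma 1.** *For $n\ge3$, $T$ is finite, attained, positive and continuous. It depends only on $G=(a\cdot b,\,a\cdot y,\,b\cdot y,\,|y|^2)$ and not on $n$. The function $F(G)=T^2$ is convex.*

*Proof.* For finiteness, join $a$ to $b$ in a short time, and spend the remaining time going once around a suitable great circle through $b$. A Möbius parametrization of that circle has any prescribed mean in its open disc. Compactness gives attainment and lower semicontinuity.

Since $|y|<1$, a minimizer $v$ is nonconstant, so $T>0$ and no nonzero vector is parallel to all $v(t)$. Hence, under the perturbations $(v+\xi)/|v+\xi|$ with $\xi$ Lipschitz, the derivative of $(v(0),v(1),\int v)$ is onto. The implicit function theorem gives upper semicontinuity.

Apply the maximum principle [11, Ch. 12] to $v'=T(u-(u\cdot v)v)$, $X'=v$, $|u|\le1$, with $T$ as a parameter. It gives a constant vector $p$ and a function $q\perp v$, not both zero, such that
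$$|q|v'=Tq,\qquad q'=-p+(p\cdot v-T|q|)v,\qquad \mathcal H=p\cdot v+T|q|\ \text{ is constant}.\tag{3}$$
Therefore $v\wedge q+X\wedge p$ and $v\wedge q\wedge p$ are constant. If $p=0$, then $v$ is planar. If $v\wedge q\wedge p\ne0$, then $v$ lies in a fixed three-dimensional subspace.

In the remaining case, after translating $X$, we have $v\wedge q=p\wedge X_\perp$, where $X_\perp$ is the component of $X$ orthogonal to $p$. On each interval where $X_\perp\ne0$, we have $v\in\operatorname{span}(p,X_\perp)$. So $X_\perp$ has constant direction there, and $v$ runs at speed $T$, without reversing, along a great circle through $p/|p|$. At the zeros of $X_\perp$ we have $p\cdot v=\mathcal H$.

If $|\mathcal H|\ne|p|$, then $X_\perp'\ne0$ at any such zero. Hence $X_\perp$ stays on one line and $v$ is planar.

If $|\mathcal H|=|p|$, then $v=\mathcal Hp/|p|^2$ at every zero. On a maximal interval with $X_\perp\ne0$ that is bounded by two zeros, $v$ makes whole turns, which contribute nothing to $\int v$. These turns may be rotated about $p$ into any plane containing $p$. At most two other intervals remain, so again some minimizer lies in three dimensions. This proves independence of $n$.

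Finally, if $v_1,v_2$ are minimizers for $G_1,G_2$, then $(\sqrt\lambda\,v_1,\sqrt{1-\lambda}\,v_2)$ has data $\lambda G_1+(1-\lambda)G_2$. Its squared speed is at most $\lambda F(G_1)+(1-\lambda)F(G_2)$. ∎

An *abnormal arc* is a path in $\mathbb R^3$ with $|v'|=1$ almost everywhere for which some unit vector $p$ satisfies
$$\psi:=p\cdot v\ge0,\qquad (\psi v')'+2\psi v=p\tag{4}$$
in the weak sense. Let $\mathcal V$ be the space of Lipschitz functions on $[s_0,s_1]$ that vanish at both ends and have integral zero. The arc is *stable* if
$$Q(\varphi):=\int_{s_0}^{s_1}\psi\,(\varphi'^2-2\varphi^2)\,ds\ge0\qquad\text{for all }\varphi\in\mathcal V.$$
Subarcs of a stable arc are stable. We write $Q(\cdot,\cdot)$ for the associated bilinear form, and we sum over components for vector functions.

These arcs are explicit. The $p$-component of (4) is $(\psi^2)''+4\psi^2=2$. Thus $\psi$ has isolated zeros, and $\psi^2=\frac12+m\cos2s$ with $m\ge0$ after a shift of $s$. Write $v=(w,\psi)$ with $w\in p^\perp\cong\mathbb C$. Then $(\psi w')'+2\psi w=0$, so $k=\psi\operatorname{Im}(\bar ww')$ is constant. The condition $|v'|=1$ gives $k^2=\frac14-m^2$, in agreement with (1). Up to isometry,
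$$w=re^{i\theta}\quad(m<\tfrac12),\qquad w=\sin s\quad(m=\tfrac12).$$
Conversely, these formulas define abnormal arcs. Where $\psi>0$,
$$\psi'^2=1-\psi^2-k^2/\psi^2,\qquad \psi''=-\psi+k^2/\psi^3.\tag{5}$$

The function $Y=\psi(\psi'w-\psi w')$ satisfies $Y'=w$ and $|Y|\le\psi\,|v\times v'|=\psi$. Hence
$$x=\big(Y(s_1)-Y(s_0),\,H\big),\qquad H=\int_{s_0}^{s_1}\psi\,ds,\tag{6}$$
and $Y=(\psi/r)(\psi'-ik)e^{i\theta}$ when $m<\frac12$. With $\mu=(s_0+s_1)/2$, we also have
$$\psi(s_1)^2+\psi(s_0)^2=1+2m\cos2\mu\cos L,\qquad \psi(s_1)^2-\psi(s_0)^2=-2m\sin2\mu\sin L.\tag{7}$$

**Lemma 2.** *Suppose $K(g,\cdot)$ has a local maximum or minimum, not necessarily strict, at $L>|x|$, with value $\kappa$. Then some stable arc has length $\kappa L$ and end data isometric to $(a,b,\kappa x)$.*

*Proof.* By Lemma 1 we may take $n=3$. Choose linearly independent triples $g_j=(a_j,b_j,x_j)\to g$. On a small fixed interval about $L$, maximize $K(g_j,\Lambda)^2-(\Lambda-L)^2$ in the first case, and minimize $K(g_j,\Lambda)^2+(\Lambda-L)^2$ in the second. The extremal points $L_j$ tend to $L$. Put $y_j=x_j/L_j$ and $T_j=T(a_j,b_j,y_j)$, so that $T_j\to\kappa L$.

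The point $G(a_j,b_j,y_j)$ is interior to the domain of $F$, and $K(g_j,\Lambda)^2=\Lambda^{-2}F(G(a_j,b_j,x_j/\Lambda))$. The nonsmooth chain rule [12, §2.3] therefore gives a subgradient $A_j$ of $F$ at that point such that
$$2T_j^2+p_j\cdot y_j\to0,\qquad\text{where } p_j=\nabla_y\big[A_j\cdot G(a_j,b_j,y)\big]_{y=y_j}.$$
In particular, $|p_j|$ is bounded away from zero for large $j$.

Let $v_j$ attain $T_j$. By the subgradient inequality, it minimizes $T^2-A_j\cdot G$ among curves from $a_j$ to $b_j$ in any dimension, where $T$ now denotes the Lipschitz constant and the mean is free. So (3) holds with the transversality conditions $p=p_j$ and $\int|q_j|=2T_j$. Integrating the last relation in (3) gives
$$\mathcal H_j=p_j\cdot y_j+2T_j^2\to0.$$
For large $j$ we have $|\mathcal H_j|<|p_j|$, so $q_j'\ne0$ at each zero of $q_j$. These zeros are isolated, and $v_j$ has unit speed in the variable $s=T_jt$.

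Let $\varphi\in\mathcal V$ on $[0,T_j]$, and put $\tilde v=(v_j\cos\epsilon\varphi,\ \sin\epsilon\varphi)\in S^3$. Up to $O(\epsilon^3)$, the quantities $\int|\tilde v'|$ and $\int\tilde v\,|\tilde v'|$ change by
$$\Delta T=\frac{\epsilon^2}2\int(\varphi'^2-\varphi^2),\qquad \Delta X=\frac{\epsilon^2}2\int v_j(\varphi'^2-2\varphi^2).$$
Reparametrize $\tilde v$ at constant speed on $[0,1]$. To the same order, the mean changes by $(\Delta X-y_j\Delta T)/T_j$, and the cost changes by $(\mathcal H_j\Delta T-p_j\cdot\Delta X)/T_j$. Hence
$$\int(-p_j\cdot v_j)(\varphi'^2-2\varphi^2)+\mathcal H_j\int(\varphi'^2-\varphi^2)\ge0.\tag{8}$$

Along a subsequence, $-p_j/|p_j|\to p$, while $v_j\to v$ and $T_jq_j/|p_j|\to q$ uniformly. In the variable $s$, (3) becomes
$$|q|=p\cdot v=\psi,\qquad \psi v'=q,\qquad q'=p-2\psi v.$$
This gives (4), and $|v'|=1$ almost everywhere because the zeros of $\psi$ are isolated. Dividing (8) by $|p_j|$ and passing to the limit gives stability. ∎

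### B. Stable arcs

**Lemma 3.** *An abnormal arc of length $L\le3\pi/2$ has chord less than $3.79$.*

*Proof.* We may assume $L=\pi+\lambda$ with $0\le\lambda\le\pi/2$. The function $\psi$ is even, has period $\pi$, and is nonincreasing on $[0,\pi/2]$. Thus
$$H\le h(\lambda):=\int_0^\pi\psi+2\int_0^{\lambda/2}\psi.$$
By (6), (7) and $|Y|\le\psi$, we have $|x|^2\le h(\lambda)^2+2+2\cos\lambda$. This bound increases with $\lambda$, since $h\ge\int_0^\pi\psi^2=\pi/2$ and $h'\ge1/\sqrt2$. Finally,
$$h(\pi/2)=\int_0^{\pi/4}(4\psi+2r)\le\frac\pi4\sqrt{20}.$$
Therefore $|x|^2\le5\pi^2/4+2<3.79^2$. ∎

**Lemma 4.** *A stable arc of length $L>3\pi/2$ has $m>0$. After shifting $s$ by a multiple of $\pi$,*
$$-\pi<s_0<-\tfrac\pi2,\qquad \tfrac\pi2<s_1<\pi,\qquad |\mu|<\tfrac\pi4.\tag{9}$$
*If its chord exceeds $\sqrt{10}$, then also $m<\frac12$.*

*Proof.* Take a subarc of length $3\pi/2$ with midpoint $\nu$, and test it with $\varphi(\nu+u)=\sin(4u/3)$. Then $\varphi'^2-2\varphi^2=-\frac19+\frac{17}9\cos(8u/3)$. Put
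$$f(s)=\psi(s)-\psi(s+\tfrac\pi2),\qquad P(u)=f(\nu+u)+f(\nu-u).$$
Splitting the subarc into three equal parts and using periodicity gives
$$Q(\varphi)=-\frac19\int_{-\pi/4}^{\pi/4}\big[\psi(\nu+u)+2\psi(\nu+u+\tfrac\pi2)\big]du+\frac{17}9\int_0^{\pi/4}P(u)\cos\frac{8u}3\,du.$$

Suppose $m\cos2\nu\le0$, and first let $m<\frac12$. By (5), $f''(s)$ is an odd decreasing function of $m\cos2s$. For $0\le u\le\pi/4$, the two arguments occurring in $P''(u)$ have sum $2m\cos2\nu\cos2u\le0$. Hence $P''\ge0$. Since $P'(0)=0$, also $P'\ge0$. As $P(\pi/4)=0$, the last integral equals
$$-\frac38\int_0^{\pi/4}P'(u)\sin\frac{8u}3\,du\le0.$$
By continuity it is also nonpositive for $m=\frac12$. Thus $Q(\varphi)<0$, a contradiction. So $m\cos2\nu>0$ for all $\nu\in[s_0+3\pi/4,\,s_1-3\pi/4]$, which gives $m>0$ and (9).

Now let $m=\frac12$, so that $\psi=|\cos s|$. Put $c_i=|s_i|-\pi/2$ and $M=\sec c_0+\sec c_1-2>0$. Take $\varphi=\frac M2\cos s$ on $[-\frac\pi2,\frac\pi2]$. On the outer interval ending at $s_i$, take $\varphi=\sin u-\tan c_i\cos u$ with $u=|s|-\pi/2$. This function vanishes at both ends, has integral zero, and satisfies $Q(\varphi)=M-M^2/2$.

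Its jumps occur where $\psi$ vanishes linearly. Logarithmic cutoffs at these points, followed by a small correction of the integral, give functions in $\mathcal V$ whose values of $Q$ tend to $Q(\varphi)$. Stability therefore gives $M\le2$, and so $\cos c_0+\cos c_1\ge1$. Then $H=4-\cos c_0-\cos c_1\le3$ and $|\int w|\le1$, so $|x|^2\le10$. ∎

**Lemma 5.** *Let an abnormal arc with end data $g$ satisfy $0<m<\frac12$, $L>3\pi/2$ and (9). Then $K(g,L_1)<1$ for some $L_1<L$.*

*Proof.* Put $B=v\times v'$ and $\tau=k/\psi^2$. From (4) and $p\cdot B=k/\psi$,
$$v''=-v+\tau B,\qquad B'=-\tau v',\qquad p=\psi v+\psi'v'+\tau\psi B.$$
For small smooth $\eta$ vanishing at both ends, parametrize $v\cos\eta+B\sin\eta$ at unit speed. This gives a path of curvature one with the same end headings. Expanding its length $\Lambda$ and displacement $X$ in the $C^1$ norm, we find
$$\Lambda=L-\int\tau\eta+O(\|\eta\|^2),\qquad X=x+\int\eta\,(B-\tau v)+O(\|\eta\|^2),$$
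$$p\cdot X=p\cdot x+\tfrac12S(\eta)+O(\|\eta\|^3),\qquad S(\eta)=\int\psi\big(\eta'^2-2(1+\tau^2)\eta^2\big).$$

*The form $S$ has index at least three.* By (5), $\psi'$ solves its Jacobi equation. Put
$$J(s)=\int_0^s\frac{\cos2u}{\psi(u)}\,du,\qquad \Phi=-\psi\cot2s-mJ.$$
Then $\Phi$ is odd, and $\Phi'=2\psi/\sin^22s$ is proportional to $1/(\psi\psi'^2)$. Hence $\psi'(\Phi-\Phi(s_0))$ extends smoothly to a Jacobi field vanishing at $s_0$. Between consecutive multiples of $\pi/2$, $\Phi$ increases from $-\infty$ to $+\infty$. So this field vanishes once in $(-\frac\pi2,0)$ and once in $(0,\frac\pi2)$.

Write $s_0=c-\pi$, so that $0<c<\pi/2$ and $s_1>\pi/2+c$. Then
$$\Phi(s_1)-\Phi(s_0)>\big(\psi(c)-\psi(c+\tfrac\pi2)\big)\cot2c-m\big(J(\tfrac\pi2+c)+J(\pi-c)\big).$$
The first term is nonnegative. Also $J(\pi/2)=\int_0^{\pi/4}(1/\psi-1/r)\cos2u\,du<0$. The function $J$ decreases on $[\frac\pi2,\frac{3\pi}4]$ and then increases to $J(\pi)=2J(\pi/2)$, so $J<0$ on $[\frac\pi2,\pi]$. Thus $\Phi(s_1)>\Phi(s_0)$, and the field has a third zero in $(\frac\pi2,s_1)$. Sturm's oscillation theorem gives the claim.

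*The map $\eta\mapsto\big(\int\eta(B-\tau v),\ \int\tau\eta\big)$ is onto $p^\perp\times\mathbb R$.* Suppose $\xi\cdot(B-\tau v)=\xi_0\tau$ with $\xi\perp p$ and $\xi_0\in\mathbb R$. With $f=\xi_0+\xi\cdot v$, we have $\xi=(f-\xi_0)v+f'v'+\tau fB$. Differentiating gives
$$2\tau f'+\tau'f=0,\qquad f''+f-\tau^2f=\xi_0.$$
The first equation gives $f=C\psi$. The second and (5) then give $\xi_0=0$. So $\xi=Cp$, and hence $\xi=0$.

By these two claims, there is a smooth $\eta$ with $\int\eta(B-\tau v)=0$, $S(\eta)<0$ and $\int\tau\eta>0$. Since $p\cdot x>0$, the condition that $X$ be parallel to $x$ consists of two equations with surjective derivative. The implicit function theorem gives variations $\epsilon\eta+O(\epsilon^2)$ with $X=\lambda_\epsilon x$, where
$$\lambda_\epsilon=1+\frac{\epsilon^2S(\eta)}{2\,p\cdot x}+O(\epsilon^3)<1.$$
Dilate the path by $1/\lambda_\epsilon$. It then has end data $g$, curvature $\lambda_\epsilon$, and length $L-\epsilon\int\tau\eta+O(\epsilon^2)$. Take $\epsilon>0$ small. ∎

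**Lemma 6.** *Let $0<m<\frac12$ and $\frac\pi2<\ell<\pi$. Then $\theta(\ell)>\pi/2$. If the abnormal arc on $[-\ell,\ell]$ is stable, then $\theta(\ell)\le\pi$. Conversely, it is stable if $\theta(\ell)\le\pi$ and*
$$Z:=H-\frac{2\psi(\ell)\operatorname{Re}Y(\ell)}{r(\ell)\cos\theta(\ell)}\ge0.$$

*Proof.* We have $\theta(\ell)>\int_0^{\pi/2}k/r^2=\pi/2$. The form $Q$ splits into odd and even parts. Odd functions have integral zero, and $r\sin\theta$ is the odd solution of $(\psi\varphi')'+2\psi\varphi=0$. By Sturm's theorem, the odd part is nonnegative exactly when $\theta(\ell)\le\pi$.

In that case the even solution $r\cos\theta$ has one zero in $(0,\ell)$ and is nonzero at $\ell$. So $Q$ is nondegenerate of index one on the even functions that vanish at $\pm\ell$. One such function is
$$\varphi_*=\psi-\frac{\psi(\ell)}{r(\ell)\cos\theta(\ell)}\,r\cos\theta.$$
It solves $(\psi\varphi_*')'+2\psi\varphi_*=1$. Since $\int w=2\operatorname{Re}Y(\ell)$, its integral is $Z$. Thus $Q(\varphi_*,\varphi)=-\int\varphi$ and $Q(\varphi_*)=-Z\le0$.

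If an even $\varphi\in\mathcal V$ had $Q(\varphi)<0$, then $Q$ would be positive definite on its $Q$-orthogonal complement among these even functions. That complement contains $\varphi_*$, a contradiction. ∎

**Lemma 7.** *Let $v$ be a stable arc with $m<\frac12$, end data $(a,b,x)$, and $\Pi=\operatorname{span}(a,b,x)$. Let $\tilde v$ be a feasible path in $\mathbb R^3$ on the same interval, with end data $(\tilde a,b,x)$. Then*
$$Q(\tilde v-v)\le2\psi(s_0)\,v'(s_0)\cdot(\tilde a-a).\tag{10}$$
*If $\tilde a=a$, then $\tilde v$ is smooth and $|\tilde v'|\equiv1$. If in addition $\dim\Pi\ge2$, then $\tilde v$ equals $v$ or, when $\dim\Pi=2$, possibly its mirror image in $\Pi$.*

*Proof.* Since $|\tilde v|=1$ and $|\tilde v'|\le1$, we have $Q(\tilde v)\le-H=Q(v)$, with equality only if $|\tilde v'|=1$ almost everywhere. Put $u=\tilde v-v$. By (4) and $\int u=0$, we have $Q(v,u)=-\psi(s_0)v'(s_0)\cdot u(s_0)$. Expanding $Q(v+u)$ gives (10).

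If $\tilde a=a$, the components of $u$ lie in $\mathcal V$, so stability forces equality throughout. Each component then minimizes $Q$ on $\mathcal V$, and so solves $(\psi\varphi')'+2\psi\varphi=\text{const}$. The coordinates of $v$ form a basis of these solutions, because $k\ne0$. Hence each component of $u$ has the form $\xi\cdot v$ with $\xi\perp\Pi$, and $\tilde v$ is smooth.

If $\dim\Pi=3$, then $u=0$. If $\Pi$ is a plane with unit normal $N$, then $u=(N\cdot v)\zeta$ for a constant vector $\zeta$. Now $|v+u|=1$, analyticity, and the independence of the coordinates of $v$ give $2\zeta+|\zeta|^2N=0$. So $\zeta=0$ or $\zeta=-2N$. ∎

### C. Proof of Theorem 1

For straight $g$ and $0<\beta<\pi$, let $W_\beta$ be the planar path with end data $g$ made of three arcs of equal radius, turning left, right and left through $\beta$, $2\beta$ and $\beta$. Its curvature is $4\sin\beta/|x|$ and its length is $|x|\beta/\sin\beta$. In particular, for straight $g$ we have $K(g,L)<1$ when $L$ is slightly greater than $D(g)=|x|$.

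**Continuity.** Let $|x|\ge3.79$. If $K(g,L)<1$ for values of $L$ arbitrarily close to $D(g)$, then continuity of $K$ makes $D$ upper semicontinuous, and hence continuous, at $g$.

Otherwise $g$ is not straight, $D(g)>|x|$, and $K(g,\cdot)$ has a local minimum of value one at $D(g)$. Lemma 2 gives a stable arc of length $D(g)$ with end data isometric to $g$. By Lemmas 3 and 4, it satisfies the hypotheses of Lemma 5. That lemma gives a feasible path shorter than $D(g)$, which is impossible. This proves (a).

**Attainable lengths.** Stable arcs have length less than $2\pi$ by Lemma 4. As in the proof of Lemma 2, they are closed under uniform limits. So some stable arc has the largest chord, which we call $\delta_*$. The Appendix exhibits a stable arc with chord greater than $3.8$, so $\delta_*>3.8$.

Let $|x|\ge\delta_*$, and suppose that a length $L_2>D(g)$ is not attainable. There is $L_1\in(|x|,L_2)$ with $K(g,L_1)\le1<K(g,L_2)$. Also $K(g,L)\to0$ as $L\to\infty$, because $T$ is continuous at $y=0$. So $K(g,\cdot)$ has a local maximum $\kappa>1$. Lemma 2 then gives a stable arc with chord $\kappa|x|>\delta_*$, a contradiction. Thus (b) holds with $\delta_*$ in place of $\delta$.

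**The extremal arc has straight end data.** Let $v$ be a stable arc with chord $\delta_*$, length $L$ and end data $g=(a,b,x)$. By Lemmas 3 and 4, $0<m<\frac12$, $3\pi/2<L<2\pi$, and (9) holds. Suppose that $\Pi=\operatorname{span}(a,b,x)$ has dimension at least two.

We claim that $v'(s_0)\perp\Pi$. If not, choose a unit vector $\xi\in\Pi$ with $\xi\perp a$ and $\xi\cdot v'(s_0)>0$, and put $a_\epsilon=a\cos\epsilon-\xi\sin\epsilon$. For small $\epsilon>0$, Lemma 5 and continuity of $K$ give $D(a_\epsilon,b,x)<L$. By the preceding step, some feasible path $v_\epsilon$ in $\mathbb R^3$ of length $L$ has these end data.

Along a subsequence $\epsilon\to0$, the paths $v_\epsilon$ converge uniformly. By Lemma 7, after reflecting them in $\Pi$ if necessary, $u_\epsilon=v_\epsilon-v\to0$ uniformly. By (10), $Q(u_\epsilon)\le-C\epsilon$ for some $C>0$.

On the other hand, fix a smooth $\chi$ with $\chi(s_0)=1$, $\chi(s_1)=0$ and $\int\chi=0$. Write $u_\epsilon=\hat u_\epsilon+\chi\,(a_\epsilon-a)$. The components of $\hat u_\epsilon$ lie in $\mathcal V$ and tend to zero uniformly. Stability and integration by parts give
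$$Q(u_\epsilon)\ge-2(a_\epsilon-a)\cdot\int\hat u_\epsilon\big[(\psi\chi')'+2\psi\chi\big]-O(\epsilon^2).$$
The right side is $o(\epsilon)$. This contradiction proves the claim. Replacing $s$ by $-s$ gives $v'(s_1)\perp\Pi$ as well.

Hence $\dim\Pi=2$ and $v'(s_1)=\pm v'(s_0)$, so $\psi'^2$ has the same value at both ends. If $\psi(s_0)\ne\psi(s_1)$, then by (5) their squares are the two roots of $t^2-(1-\psi'^2)t+k^2$. Their sum is then at most one, contrary to (7), since $m\cos2\mu\cos L>0$. So $\psi(s_0)=\psi(s_1)$, and (7) gives $\mu=0$.

The interval is therefore $[-\ell,\ell]$, with $\psi'(\ell)=-\psi'(-\ell)>0$. This forces $v'(\ell)=-v'(-\ell)$. Since $w(-s)=\overline{w(s)}$, it follows that $w'(\ell)$ is real. But $r'(\ell)<0$, and $\pi/2<\theta(\ell)\le\pi$ by Lemma 6, so
$$\operatorname{Im}w'(\ell)=(r'\sin\theta+r\theta'\cos\theta)(\ell)<0.$$
This contradiction shows that $\dim\Pi=1$. As $p\cdot a$, $p\cdot b$ and $p\cdot x$ are positive, $g$ is straight.

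**The value of the constant.** Since $a=b$, (7) gives $\mu=0$ and $w(\ell)$ is real. Lemma 6 then gives $\theta(\ell)=\pi$. For any arc on $[-\ell,\ell]$ with $\theta(\ell)=\pi$, we have $a=b=(-r,\psi)$ and $x=(-2\psi\psi'/r,\,H)$, with all functions evaluated at $\ell$. So its end data are straight exactly when the second equation in (2) holds, and its chord is then $2\psi\psi'/r^2$.

Thus the extremal arc solves (2). Conversely, every solution of (2) has $Z=0$ and is stable by Lemma 6. Therefore $\delta$ exists and equals $\delta_*$, which completes (b).

**Sharpness.** For the extremal arc, Lemma 7 gives $K(g,L)=1$. By scaling, straight end data with chord $d<\delta$ require curvature $\delta/d>1$ at the length $Ld/\delta>d$. This proves (c).

Finally, choose $\beta$ with $\beta/\sin\beta=L/\delta$. If $\delta\ge4$, then $W_\beta$ is a feasible path of length $L$ with end data $g$. It is not smooth, contrary to Lemma 7. Hence $\delta<4$. ∎

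### D. The plane and short distances

Part (i) of the next statement is a consequence of known planar results. It contains the continuity theorem of [2]. Part (ii) shows that Theorem 1(a) needs a distance condition.

**Proposition 1.** *(i) For $n=2$, $D$ is continuous wherever $|x|>4\rho$. (ii) For every $n\ge2$, $D$ has a discontinuity with any prescribed chord in $(0,2\sqrt2\rho)$.*

*Proof.* (i) Fix $a$ by a rotation. At a discontinuity there is $\epsilon>0$ such that $(x,b)$ lies on the boundary of the set reached with lengths within $\epsilon$ of $D(g)$. By the maximum principle with free time [11, Ch. 12], a shortest path is then an abnormal extremal. An abnormal planar shortest path consists of at most two circular arcs of radius $\rho$ [13, Lemma 7]. Its chord is therefore at most $4\rho$.

(ii) Two opposite planar turns through $\beta<\pi/2$ give end data $(a,a,x)$ with $D\le2\beta$ and chord $4\sin(\beta/2)$. The components of $x$ along and across $a$ are $2\sin\beta$ and $2(1-\cos\beta)$.

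On any feasible path of length $L\le\pi$ with both end headings $a$, the angle between $v(s)$ and $a$ is at most $\min(s-s_0,\,s_1-s)$. So its displacement along $a$ is at least $2\sin(L/2)$, and across $a$ at most $2(1-\cos(L/2))$. If it ends at $\lambda x$ with $\lambda>0$, the ratio of these bounds gives $L\ge2\beta$. The first bound then gives $\lambda\ge1$. Hence $D(a,a,\lambda x)>\pi>2\beta$ for all $\lambda\in(0,1)$. ∎

## IV. Optimal Interception Path

**Theorem 2.** *Let $n\ge3$, and let $z(t)$ and $b(t)$ be continuous.*

*(a) Suppose $|z(t)|\ge3.79\rho$ for all $t$. If $z$ is bounded, or if some interception exists, then $D(g(t))=Vt$ has a first root $t^*$. This root is the minimum interception time, and the optimal interception paths are exactly the shortest paths with end data $g(t^*)$.*

*(b) At any time $t$ with $|z(t)|\ge\delta\rho$, interception is possible if and only if $D(g(t))\le Vt$. No smaller constant can replace $\delta$.*

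*Proof.* (a) By Theorem 1(a), $f(t)=D(g(t))-Vt$ is continuous, and $f(0)>0$. Every interception time satisfies $f(t)\le0$. If $z$ is bounded, then $D(g(t))$ is bounded, so $f$ is eventually negative. In either case $f$ has a first zero $t^*$, and $f>0$ before it. No earlier interception exists, and the interceptions at $t^*$ are the feasible paths of length $D(g(t^*))$ with end data $g(t^*)$.

(b) The equivalence is Theorem 1(b). For sharpness, take straight end data and an unattainable length $L$ from Theorem 1(c), and let the target occupy that configuration at time $L/V$. ∎

Theorem 2 covers target circles of any radius and orientation, traversed at any speed, as long as the distance condition holds. The equation in (a) can have several roots, and it is the first that must be used.

The theorem also gives simultaneous interception. Suppose finitely many pursuers, with speeds $V_i$ and turn radii $\rho_i$, each start at least $\delta\rho_i$ from every point of a bounded continuous target trajectory. Let $D_i(t)$ be the shortest length from pursuer $i$ to the target's configuration at time $t$. By (b) and continuity, their earliest common interception time is the first root of $\max_iD_i(t)/V_i=t$.

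## V. CONCLUSIONS

In every dimension $n\ge3$, a separation of $3.79\rho$ makes the shortest length continuous, and so reduces optimal interception to the computation of shortest paths. A separation of $\delta\rho$, with $3.8<\delta<4$ given by (2), makes every longer length attainable as well. The second threshold is sharp, and straight end data are the hardest case.

The best constant for continuity alone remains open. Our results place it between $2\sqrt2$ and $3.79$.

## References

[1] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, pp. 497–516, 1957.

[2] S. G. Manyam, D. Casbeer, A. Von Moll, and Z. Fuchs, "Optimal target intercept paths for vehicles with turn radius constraints," arXiv:1810.02676.

[3] Y. Meyer, P. Isaiah, and T. Shima, "On Dubins paths to intercept a moving target," *Automatica*, vol. 53, pp. 256–263, 2015.

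[4] Y. Zheng, X. Shao, Z. Chen, and W. Zhao, "Time-optimal guidance to intercept moving targets by Dubins vehicles," arXiv:2012.11855.

[5] M. E. Buzikov and A. A. Galyaev, "Minimum-time lateral interception of a moving target by a Dubins car," *Automatica*, vol. 135, 2022.

[6] Z. Chen, K. Wang, and Y. Lu, "Elongation of curvature-bounded path," arXiv:2109.02125.

[7] H. J. Sussmann, "Shortest 3-dimensional paths with a prescribed curvature bound," in *Proc. 34th IEEE Conf. Decision and Control*, 1995.

[8] J. Bae, J. H. Bai, B.-Y. Lee, J.-Y. Lee, and C.-H. Lee, "On the reachability of 3-dimensional paths with a prescribed curvature bound," arXiv:2403.18707.

[9] R. Moser, "Structure and classification results for the ∞-elastica problem," arXiv:1908.01569.

[10] K. Bezdek and R. Connelly, "Pushing disks apart: the Kneser–Poulsen conjecture in the plane," *J. Reine Angew. Math.*, vol. 553, pp. 221–236, 2002.

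[11] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[12] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[13] C. Y. Kaya, "Markov–Dubins path via optimal control theory," arXiv:1704.04895.

## Appendix

We exhibit a stable arc with chord greater than $3.8$. Take $m=15/34$ and the interval $[-\ell,\ell]$ with $\ell=\pi-0.3$. Then $k=4/17$ and $\psi^2=(16\cos^2s+\sin^2s)/17$, so $\psi$ lies between $\psi_-=1/\sqrt{17}$ and $\psi_+=4/\sqrt{17}$. The complete elliptic integrals of parameter $15/16$ give
$$\int_0^{\pi/2}\psi\,ds=1.04028\ldots,\qquad \int_0^{\pi/2}\frac{ds}\psi=2.88741\ldots.$$

Since $1/(\psi r^2)=1/r^2+1/(\psi(1+\psi))$, for $0\le s<\pi/2$ we have
$$\theta(s)=\arctan(4\tan s)+k\int_0^s\frac{du}{\psi(1+\psi)}.$$
Jensen's inequality and the secant bound for $1/(1+\psi)$ on $[\psi_-,\psi_+]$ give
$$0.9449<\int_0^{\pi/2}\frac{ds}{1+\psi}<0.9949.$$
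Hence
$$2\theta(\pi/2)-\pi=2k\int_0^{\pi/2}\Big(\frac1\psi-\frac1{1+\psi}\Big)ds\in(0.8905,\ 0.9142).$$

On $[0,0.3]$ we have $0.9295<\psi<0.9702$, and $\arctan(4\tan0.3)=0.89108\ldots$. So $0.9280<\theta(0.3)<0.9305$. By symmetry, $\theta(\ell)=2\theta(\pi/2)-\theta(0.3)$. Therefore $\theta(\ell)=\pi-\gamma$ with $0<\gamma<0.04$.

At $\ell$ we have $\psi/r=2.5217\ldots$ and $\psi'=0.26797\ldots$. Thus
$$-2\operatorname{Re}Y(\ell)=\frac{2\psi}r(\psi'\cos\gamma-k\sin\gamma)\in(1.30,\ 1.36),\qquad H\ge4\int_0^{\pi/2}\psi-0.6\,\psi_+>3.579.$$
It follows that $Z>3.579-2.522\cdot1.36/0.999>0$, so the arc is stable by Lemma 6. By (6), its squared chord exceeds $3.579^2+1.30^2>14.49>3.8^2$. ∎
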